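\documentclass[reprint,onecolumn,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ps}{P_\star}
\newcommand{\RB}{R_{\rm BP}}
\newcommand{\EB}{\mathcal E_{\rm BP}}
\newcommand{\wn}[1]{\|#1\|_{\rm W}}

\begin{document}

\title{Sample complexity of learning belief propagation on hierarchical tree data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many examples does a learner with no built-in knowledge of a hierarchy need before it predicts as well as an observer who knows the generative model? We answer this question for the problem of inferring the root of a binary broadcast tree from its $N$ leaves. For linear classifiers, a recent replica analysis found that in a window of noise below the reconstruction threshold, learning starts at $N^\omega$ samples, with $0<\omega<1$, and saturates above the Bayes error. We prove that $N^\omega$ is an all-or-nothing threshold for the whole class of rotation-invariant learners. Below it, every such learner is at chance, including fully connected networks of any width and depth trained by gradient descent from an isotropic initialization. Above it, a two-layer network with a spectrally learned first layer attains the Bayes error of belief propagation. Without feature learning the picture is different. The square risk of the best rotation-invariant kernel machine follows an infinite staircase, with steps at odd powers of $N^\omega$, and no polynomial number of samples brings it to the Bayes risk. This separation disappears exactly at the Kesten--Stigum threshold of the overlap between two samples. All sample scales are sharp, without logarithmic losses, and the proofs use no Gaussian-equivalence assumption.
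\end{abstract}

\maketitle

\section{Introduction}

Tree-based generative models are a standard testing ground for the idea that neural networks succeed by exploiting hierarchical structure~\cite{mossel2016,cagnetta2024,ren2026}. Their appeal is that the optimal predictor is known, since belief propagation (BP) is exact on a tree. One can therefore ask how much data it takes to match this predictor, and which properties of the learner determine the answer. Upper bounds follow from analyzing a well-chosen algorithm. Matching lower bounds are harder to obtain, because the inputs are discrete, dependent at all scales, and outside the scope of Gaussian universality.

Garnier-Brun, Kulka and Lucibello~\cite{gkl} recently studied the simplest instance, in which a linear classifier predicts the root of a binary broadcast process from its $N$ leaves. Using replicas and a Gaussian approximation for the directions that do not carry the label, they found that the error leaves $1/2$ at a number of samples $\Ps$. This scale is bounded below a noise level $\varepsilon_\star$, and grows as $N^\omega$ between $\varepsilon_\star$ and the reconstruction threshold $\varepsilon_c$. The error then settles at that of the census, or majority vote. They presented $\Ps$ as a property of the estimators they considered. They also asked whether nonlinear models with fixed features undergo a further descent towards the Bayes error at a higher power of $N$, and whether feature learning would bring this descent forward.

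Here we answer these questions for rotation-invariant learners and kernels. For $\varepsilon_\star<\varepsilon<\varepsilon_c$ and $P$ training examples, we prove that (i) no rotation-invariant learner beats chance when $P\ll\Ps$, whatever its computational power; (ii) feature learning attains the Bayes error as soon as $P\gg\Ps$; (iii) the best kernel machine has the square risk of the best polynomial of degree $k$ when $\Ps^k\ll P\ll\Ps^{k+1}$, and this risk exceeds the Bayes risk for every $k$. Kernels thus undergo infinitely many descents, and feature learning collapses all of them onto the first. For $\varepsilon\le\varepsilon_\star$, in contrast, kernels do reach the Bayes risk with polynomially many samples.

Several lines of work are related. Rotation invariance is a classical source of lower bounds~\cite{ng2004,warmuth2005,li2021,abbe2022,ghosh2026}, and the analogue of $\Ps$ is familiar for Gaussian mixtures~\cite{ndaoud2022,afw}. In our setting, one must also exclude that the exact integer overlaps between polynomially many non-Gaussian samples reveal the label. Polynomial staircases and barriers are known for kernel ridge regression on spiked or anisotropic inputs~\cite{gmmm,donhauser2021,kaushik2025,wortsman2025,rizzi2026}. Those results concern smooth kernels and inputs built from spherical, Gaussian or independent coordinates, whereas (iii) optimizes over all kernels and all ways of fitting them. On trees, Koehler and Mossel~\cite{km} proved that kernel regression fails for a channel with vanishing second eigenvalue, where low-degree polynomials carry no signal. They also pointed out that, above the Kesten--Stigum threshold, local majorities followed by a few rounds of BP should make low-degree polynomials optimal, given a conjecture of Mossel, Neeman and Sly~\cite{mns}. Yu and Polyanskiy~\cite{yp} have since proved that conjecture, and our upper bounds build on their theorem and on this idea. Finally, Cornacchia and Massouli\'e~\cite{cm} give upper bounds for two-layer networks when the inputs are independent noisy copies of finitely many latent bits. Our main technical contributions are the two lower bounds.

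Section~\ref{sec:data} introduces the data and the best predictors of fixed degree. Section~\ref{sec:theory} states the results for rotation-invariant learners (Sec.~\ref{sec:aon}) and for kernels (Sec.~\ref{sec:kernel}), and explains the mechanisms behind them. Section~\ref{sec:discussion} discusses their scope. Complete proofs are given in the appendices.

\section{Broadcast data}
\label{sec:data}

\subsection{Model and notation}

We place spins $x_v=\pm1$ on the infinite rooted binary tree. The root spin $y$ is uniform, and each edge flips the spin independently with probability $\varepsilon$. We set $\theta=1-2\varepsilon$ and $r=2\theta^2$, and always work in the reconstruction phase $0<\varepsilon<\varepsilon_c$, that is $1<r<2$~\cite{ks,ekps}. The set of nodes at depth $d$ is $L_d$. The input is $\bm x=(x_i)_{i\in L_\ell}$, of dimension $N=2^\ell$, and a node of $L_d$ has height $\ell-d$. The training set consists of $P$ independent copies $(\bm x^\nu,y^\nu)$ of $(\bm x,y)$. Limits are taken as $\ell\to\infty$ at fixed $\varepsilon$. Constants $c,C>0$ may depend on $\varepsilon$ and on other fixed parameters, but not on $\ell$ or $P$.

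The matrix $M=\E[\bm x\bm x^\top]$ has entries $\theta^{\dist(i,j)}$, and its spectrum is explicit~\cite{gkl}. Let $\gamma=(1-\theta^2)/(r-1)$. The uniform vector has eigenvalue $r^\ell+\gamma(r^\ell-1)$. For each node of height $h\ge1$, the contrast between the leaves of its two subtrees has eigenvalue $\gamma(r^h-1)$. Summing the squares gives
\begin{equation}
 \Ps:=\frac{\Tr M^2}{r^{2\ell}}\asymp
 \begin{cases}
 1, & \varepsilon<\varepsilon_\star,\\
 \log N, & \varepsilon=\varepsilon_\star,\\
 N/r^{2\ell}=N^{\omega}, & \varepsilon_\star<\varepsilon<\varepsilon_c,
 \end{cases}
 \qquad \omega=1-2\log_2r,
 \label{eq:Pstar}
\end{equation}
where $\varepsilon_\star\approx0.080$ corresponds to $r=\sqrt2$, and $\varepsilon_c\approx0.146$. We have $\Ps\ge1$, and this definition differs from that of Ref.~\cite{gkl} by a bounded term. As observed there, $\varepsilon_\star$ is the Kesten--Stigum threshold of the node-by-node product of two independent trees.

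A predictor $F$ has square risk $R(F)=\E(y-F(\bm x))^2$ and error $\mathcal E(F)=\Pp(\sign F(\bm x)\ne y)$, with ties broken at random. Both are computed on a fresh example, given the training set. Both are minimized by the magnetization $m^{(\ell)}=\E[y\mid\bm x]$, and we denote the limits of the minima by $\RB$ and $\EB$. The excess error is at most the square root of the excess risk,
\begin{equation}
 \mathcal E(F)-\mathcal E(m^{(\ell)})\le\E|F-m^{(\ell)}|\le\big(R(F)-R(m^{(\ell)})\big)^{1/2}.
 \label{eq:excess}
\end{equation}
As a reverse martingale, $m^{(\ell)}$ converges almost surely to a limit $m$. The BP recursion expresses it through the magnetizations of the two children of the root in their own subtrees,
\begin{equation}
 m=\Phi(m_1,m_2),\qquad \Phi(a,b)=\frac{\theta(a+b)}{1+\theta^2ab}.
 \label{eq:bp}
\end{equation}
We also use the local census of a node $v$ of height $h$,
\begin{equation}
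 W_v^{(\ell)}=(2\theta)^{-h}\sum_{i\in L_\ell\text{ below }v}x_i .
\end{equation}
This martingale converges almost surely and in $L^2$ to a limit $W_v$~\cite{ks}. Given $x_v$, the limit has mean $x_v$ and variance $\gamma$. If $v$ has children $v_1,v_2$, then $W_v=(W_{v_1}+W_{v_2})/(2\theta)$.

\subsection{Polynomial statistics}

Although the spins are strongly dependent, their polynomials obey the same moment inequalities as on the uniform hypercube. To see this, let $s=\sqrt{1-\theta^2}$ and define the innovations $\xi_v=(x_v-\theta x_{{\rm parent}(v)})/s$, with $\xi_v=x_v$ at a root. A set as a subscript denotes a product, as in $\xi_S=\prod_{v\in S}\xi_v$.

\begin{lemma}
\label{lem:hyper}
Consider finitely many independent broadcast trees of finite depth. The products $\xi_S$ with $|S|\le k$ form an orthonormal basis of the polynomials of degree at most $k$ in the spins. Every such polynomial $g$, with scalar or Hilbert-space coefficients, satisfies $\|g\|_{L^p}\le C\|g\|_{L^2}$ for $p<\infty$, with $C$ depending only on $\varepsilon,k,p$. Moreover, $\E\,\e^{\bm w\cdot\bm x}\le\e^{C\bm w^\top M\bm w}$ for all $\bm w\in\mathbb R^N$.
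\end{lemma}

Let $R_{k,\ell}$ be the least risk of a polynomial of degree at most $k$ in the spins of $L_\ell$. Taking the conditional expectation given $L_{\ell-1}$ increases neither the degree nor the risk. Hence $R_{k,\ell}$ is nondecreasing in $\ell$, and we can define
\begin{equation}
 R_k=\lim_{\ell\to\infty}R_{k,\ell}.
\end{equation}
These numbers will be the plateaus of the kernel learning curve.

\begin{proposition}
\label{prop:Rk}
For $0<\varepsilon<\varepsilon_c$, the following hold.
\begin{enumerate}
\item[(i)] $R_k$ is the infimum of $\E[y-g((W_v)_{v\in L_d})]^2$ over $d\ge1$ and multilinear polynomials $g$ of degree at most $k$.
\item[(ii)] $R_k\to\RB$ as $k\to\infty$, but $R_k>\RB$ for every $k$.
\item[(iii)] $R_0=1$, $R_1=(2-r)/r>R_3$, and $R_{2j}=R_{2j-1}$ for $j\ge1$.
\item[(iv)] The error of the census has limit inferior strictly larger than $\EB$.
\end{enumerate}
\end{proposition}

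The lemma and the proposition are proved in Appendices~\ref{app:poly} and~\ref{app:Rk}.

\section{Learning with and without features}
\label{sec:theory}

\subsection{An all-or-nothing transition}
\label{sec:aon}

A learner maps a training set and a test input in $\mathbb R^N$ to a possibly random label $\hat y$. It is \emph{rotation invariant} if the law of $\hat y$ is unchanged when the same orthogonal matrix is applied to all training inputs and to the test input. Some restriction of this kind is needed for a lower bound, since a learner that is told the tree can run BP without any data. The class contains ridge-regularized linear classifiers and methods based on inner products or Euclidean distances. It also contains every network whose first layer is fully connected and initialized with independent isotropic Gaussian weights, when trained by gradient descent or stochastic gradient descent~\cite{ng2004,li2021}. The later layers, the loss and the training time are arbitrary.

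One member of the class is the following \emph{two-stage learner}, with integer parameters $d$ and $k$. Arrange the first $n=\lfloor P/2\rfloor$ inputs as the rows of a matrix $X$. Compute the top $2^d$ eigenvectors $\bm u_a$ of the Gram matrix $XX^\top$, and form the features $\bm u_a^\top X\bm x$. Then fit a polynomial of degree at most $k$ in these features by least squares on the remaining examples. Powers of affine forms span the polynomials, so the output $\hat F$ is a two-layer network with activation $t\mapsto t^k$ and a width independent of $N$.

\begin{theorem}
\label{thm:aon}
(a) Let $\varepsilon_\star<\varepsilon<\varepsilon_c$. There is a constant $C=C(\varepsilon)$ such that, for all $\ell,P\ge1$, every rotation-invariant learner satisfies
\begin{equation}
 \Pp(\hat y\ne y)\ge\frac12-C\sqrt{\frac{P}{\Ps}} .
 \label{eq:aon}
\end{equation}
The bound holds more generally for every predictor that knows the model and the whole training set, but sees the test input only through the overlaps $(\bm x^\nu\cdot\bm x)_{\nu\le P}$.

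(b) Let $0<\varepsilon<\varepsilon_c$ and $\delta>0$. There are $d$ and $k$, depending only on $\varepsilon$ and $\delta$, such that whenever $P/\Ps\to\infty$, the two-stage learner satisfies $R(\hat F)\le\RB+\delta$ and $\mathcal E(\hat F)\le\EB+\delta$ with probability tending to one.
\end{theorem}

Letting $d$ and $k$ grow slowly removes $\delta$. For $\varepsilon_\star<\varepsilon<\varepsilon_c$, the optimal error of a rotation-invariant learner therefore tends to $1/2$ if $P/N^\omega\to0$, and to $\EB$ if $P/N^\omega\to\infty$. The square root in Eq.~\eqref{eq:aon} has the order predicted in Ref.~\cite{gkl} for the onset of linear learning.

Part (b) rests on the fact that the top $2^d$ eigenvectors of $M$ span the local censuses of $L_d$. With $P\gg\Ps$ samples, the empirical principal components give accurate scores along these directions, as is known for mixture models~\cite{afw}. Proposition~\ref{prop:Rk} then shows that these scores suffice (Appendix~\ref{app:pca}).

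Both lower bounds start from an exact decomposition of the overlaps. Let $p\in L_{\ell-1}$ have children $p_1,p_2$, and define $\bm a_p,\bm z_p\in\{0,\pm1\}^P$ by
\begin{equation}
 a_p^\nu=\tfrac12(x^\nu_{p_1}+x^\nu_{p_2}),\qquad z_p^\nu=\tfrac12(x^\nu_{p_1}-x^\nu_{p_2}).
\end{equation}
In the test tree, let $\zeta_p=x_{p_1}$, and let $A$ be the set of $p$ whose two children disagree. Then
\begin{equation}
 \tfrac12(\bm x^\nu\cdot\bm x)_{\nu\le P}=\sum_{p\notin A}\zeta_p\bm a_p+\sum_{p\in A}\zeta_p\bm z_p .
 \label{eq:split}
\end{equation}
The following facts are read off from the flips on the last layer of edges.
\begin{itemize}
\item The set $A$ contains each $p$ independently with probability $q=2\varepsilon(1-\varepsilon)$, and is independent of all spins above the leaves. Thus $|A|\ge qN/4$ except with probability $\e^{-cN}$.
\item Given $A$, the signs $\zeta_p$ with $p\in A$ are uniform and independent of everything else. For $p\notin A$, $\zeta_p$ is an independently perturbed copy of $x_p$, with correlation $\bar\theta=2\theta/(1+\theta^2)<1$.
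\item Given $A$, the entries $z_p^\nu$ with $p\in A$ are independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. They are independent of $(\bm a_p)_{p\notin A}$.
\end{itemize}
From now on we redefine $\bm a_p=0$ for $p\in A$.

The second sum in Eq.~\eqref{eq:split} is pure noise. It lives on a lattice whose dimension $P$ may be almost as large as $N$, and we do not try to approximate it by a Gaussian. An entropy argument shows instead that it is as smooth as a Gaussian of the same variance. The first sum carries the label, and in Fourier space its dependence on the label is the BP magnetization in an imaginary field. At the frequencies left by the noise, the magnetization of a node of height $h$ has size $r^h\sqrt{P/N}$, which is of order $\sqrt{P/\Ps}$ at the root. Appendix~\ref{app:lower} turns this into a bound in total variation.

\subsection{The kernel staircase}
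\label{sec:kernel}

Given the training set, we call \emph{kernel machine} any predictor in the space
\begin{equation}
 \mathcal K=\Big\{F(\bm x)=\sum_{\nu=1}^Pf_\nu(\bm x^\nu\cdot\bm x)\ :\ f_1,\dots,f_P:\mathbb R\to\mathbb R\Big\}.
\end{equation}
The functions $f_\nu$ need not be smooth or bounded, and may depend on $N$, on the model and on all the data. Since all inputs have the same norm, $\mathcal K$ contains the kernel expansions of every rotation-invariant kernel, for any bandwidth, loss and regularization. This includes infinitely wide isotropic random-feature models and the neural tangent kernels of fully connected networks of any depth.

\begin{theorem}
\label{thm:kernel}
(a) Let $0<\varepsilon<\varepsilon_c$, $k\ge1$ and $P/\Ps^k\to\infty$. There is a kernel machine $\hat F$, computed by least squares from the Gram matrix and the labels, such that $R(\hat F)\to R_k$ in probability.

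(b) Let $\varepsilon_\star<\varepsilon<\varepsilon_c$, $k\ge0$ and $P/\Ps^{k+1}\to0$. For every $\delta>0$, with probability tending to one, all $F\in\mathcal K$ satisfy $R(F)\ge R_k-\delta$.
\end{theorem}

For $\varepsilon_\star<\varepsilon<\varepsilon_c$, the two parts determine the optimal learning curve on every plateau,
\begin{equation}
 \min_{F\in\mathcal K}R(F)\longrightarrow R_k\qquad\text{for}\qquad N^{k\omega}\ll P\ll N^{(k+1)\omega}.
\end{equation}
By Proposition~\ref{prop:Rk}, this curve has infinitely many steps, all at odd powers of $N^\omega$. The first step beyond linear learning is at $N^{3\omega}$, which lies below $N$ when $\omega<1/3$. Moreover, Eq.~\eqref{eq:excess} and Proposition~\ref{prop:Rk}(ii,iv) show that for large fixed $k$, the machine of part (a) classifies strictly better than the census. The additional descent in classification error envisaged in Ref.~\cite{gkl} therefore does occur.

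The scale of the steps differs from that of a fixed smooth kernel with order-one ridge. In the spiked model of Ref.~\cite{gmmm}, with few spikes of variance $\lambda$, the steps of such a kernel are at powers of $N/\lambda$. Here $\lambda\asymp r^\ell$, and the optimal steps are at powers of $N/\lambda^2$.

The reason for the powers of $\Ps$ is that a single overlap has a correlation of order $\Ps^{-j/2}$ with a product of $j$ spins near the root. Averaging over more than $\Ps^j$ samples extracts this product. For the converse, one must exclude cancellations between the noise terms of the different $f_\nu$. In Appendix~\ref{app:kernel}, an exact integration by parts expresses the signal through the $j$th discrete derivatives of the $f_\nu$. The same derivatives multiply nearly orthogonal polynomials of the noise signs in Eq.~\eqref{eq:split}, so they cannot be large unless $F$ is large.

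\begin{corollary}
Let $0<\varepsilon<\varepsilon_c$. Kernel machines can attain the risk $\RB+o(1)$ with $P\le N^{O(1)}$ samples if and only if $\varepsilon\le\varepsilon_\star$. For $\varepsilon<\varepsilon_\star$, any $P\to\infty$ suffices.
\end{corollary}

\begin{proof}
If $\varepsilon>\varepsilon_\star$, a polynomially bounded $P$ is $o(\Ps^{k+1})$ for some $k$, and $R_k>\RB$. If $\varepsilon\le\varepsilon_\star$, then $P/\Ps^k\to\infty$ for every $k$, taking $P=N$ at $\varepsilon_\star$ and any $P\to\infty$ below it. Apply Theorem~\ref{thm:kernel}(a) with $k$ growing slowly.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Between $\varepsilon_\star$ and $\varepsilon_c$, the scale $N^\omega$ turns out to be the price of having no preferred basis. No amount of depth or width lowers it for a rotation-invariant network, and beyond it two layers already match BP. Doing better requires breaking the symmetry. A learner that treats the coordinates as individual spins, for instance, can recover an unknown tree from $O(\log N)$ samples by phylogenetic reconstruction~\cite{mossel2004}. The same data thus exhibit a polynomial cost for ignoring the coordinates, and a superpolynomial cost for also giving up feature learning.

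Some questions remain open. Our optimal learner obtains its first layer spectrally, and we have not shown that end-to-end gradient descent attains the same threshold. The lower bound of Theorem~\ref{thm:kernel} concerns the square risk, that is, the estimation of the BP posterior. It does not determine the best classification error of a kernel machine once $P\gg\Ps$. We have also not computed the optimal curves inside the windows $P\asymp\Ps^k$, nor shown that every odd power carries a strict step. Finally, the results are asymptotic, and the slow convergence in the depth documented in Ref.~\cite{gkl} suggests that the later steps would be hard to resolve numerically. Larger alphabets are a natural next case, since reconstruction may then be possible when all local censuses are uninformative.

\appendix

\section{Moment inequalities and least squares}
\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
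Order the nodes so that parents precede their children. Given the earlier spins, $\xi_v$ has mean zero and variance one, and $|\xi_v|\le2/s$. Integrating out the nodes from last to first shows that the $\xi_S$ are orthonormal. Each $\xi_S$ has degree at most $|S|$ in the spins, so counting dimensions gives the first claim.

For the moments we follow the inductive proof of Bonami's lemma~\cite{odonnell}. Write a real polynomial of degree at most $k$ as $g=a+\xi_vb$, where $v$ is the last node, and $a,b$ are polynomials in the earlier spins of degrees at most $k$ and $k-1$. Using $4|ab^3|\le2a^2b^2+2b^4$, we get $\E g^4\le\E[a^4+Ka^2b^2+Kb^4]$ for some $K=K(\varepsilon)\ge1$. Induction on the number of nodes and the Cauchy--Schwarz inequality give
\begin{equation}
 \E g^4\le K^{2k}(\E a^2+\E b^2)^2=K^{2k}(\E g^2)^2.
 \label{eq:bonami}
\end{equation}
Applying this to $g^2,g^4,\dots$ controls all moments. The Hilbert-valued case follows by applying the triangle inequality in $L^{p/2}$ to the sum of the squared coordinates. Finally, $\bm w\cdot\bm x=\sum_vc_v\xi_v$ with $\sum_vc_v^2=\bm w^\top M\bm w$, and Hoeffding's lemma, applied to each term conditionally, gives the exponential bound.
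\end{proof}

\begin{lemma}
\label{lem:ls}
Fix $k$. Let $V$ be a space of polynomials of degree at most $k$ in $\bm x$, of dimension $D\ge1$. Let $\hat F$ be the least-squares fit in $V$ on $n$ examples independent of $V$. If $D/n\to0$, then $R(\hat F)-\min_VR\to0$ in probability, uniformly in $V$.
\end{lemma}

\begin{proof}
Let $\bm e(\bm x)$ be the vector of an $L^2$-orthonormal basis of $V$, and let $F_V$ minimize the risk in $V$. Theorem~3.1 of Ref.~\cite{oliveira} states that if $(\E g^4)^{1/2}\le H\,\E g^2$ on $V$, then with probability at least $1-\delta$ the empirical average of $\bm e\bm e^\top$ has smallest eigenvalue at least $1-7H\sqrt{(D+2\log(2/\delta))/n}$. By Eq.~\eqref{eq:bonami}, this eigenvalue exceeds $1/2$ with probability tending to one. On that event, the normal equations give
\begin{equation}
 R(\hat F)-R(F_V)\le4\Big|\frac1n\sum_\nu\big(y^\nu-F_V(\bm x^\nu)\big)\bm e(\bm x^\nu)\Big|^2 .
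\end{equation}
The summands are independent and centered. By Cauchy--Schwarz and Eq.~\eqref{eq:bonami}, the right-hand side has mean at most $CD/n$.
\end{proof}

\section{Best predictors of fixed degree}
\label{app:Rk}

We prove Proposition~\ref{prop:Rk}. Write $\bm W_d=(W_v)_{v\in L_d}$, and let $W$ be the limiting census of the root. By Lemma~\ref{lem:hyper}, the local censuses converge in every $L^p$ and their limits are sub-Gaussian. Since $W_v^{(\ell)}$ is linear in the leaves, it follows that
\begin{equation}
 R_k\le\E[y-g(\bm W_d)]^2\quad\text{for every polynomial $g$ of degree at most $k$.}
 \label{eq:easy}
\end{equation}

\emph{Part (i).} Let $g_d$ be the multilinear polynomial attaining $R_{k,d}$. Denote by $G_d$ its value at the spins of $L_d$, and set $\tilde G_d=g_d(\bm W_d)$. Substituting $x_v=\theta x_{{\rm parent}(v)}+s\xi_v$ gives
\begin{equation}
 G_d=\sum_{S\subseteq L_d,\,|S|\le k}c_S\,\xi_S,\qquad
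 \tilde G_d=\sum_{S\subseteq L_d,\,|S|\le k}c_S\prod_{v\in S}\Big(\xi_v+\frac{W_v-x_v}{s}\Big),
\end{equation}
where the $c_S$ depend on level $d-1$ only. Given that level, the factors in parentheses are independent and centered, with variance $1+\gamma/s^2$. Hence $\E\tilde G_d^2\le(1+\gamma/s^2)^k\,\E G_d^2\le C$. Also, $\tilde G_d-G_d$ is orthogonal to all functions of the levels up to $d$, so it tends weakly to zero in $L^2$. Along a subsequence, $G_d$ and $\tilde G_d$ thus have a common weak limit $G$, and $\E(y-G)^2\le\lim R_{k,d}=R_k$.

The spaces of multilinear polynomials of degree at most $k$ in $\bm W_d$ increase with $d$, because $W_v=(W_{v_1}+W_{v_2})/(2\theta)$. Their union is a linear space, so its weak and norm closures coincide, and $G$ belongs to the norm closure. Together with Eq.~\eqref{eq:easy}, this proves (i).

\emph{Part (ii), convergence.} We use Theorem~4 of Ref.~\cite{yp}. It states that if the spins of $L_d$ are observed through independent copies of a nontrivial symmetric binary-input channel, then the law of the log-likelihood ratio of the root converges, as $d\to\infty$, to a limit that does not depend on the channel. The channel $x_v\mapsto W_v$ is symmetric, and it is nontrivial since $\E[W_v\mid x_v]=x_v$. Comparing it with the noiseless channel gives $\E(y-\E[y\mid\bm W_d])^2\to\RB$. Polynomials are dense in $L^2$ of the sub-Gaussian vector $\bm W_d$, so Eq.~\eqref{eq:easy} gives $R_k\to\RB$.

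\emph{Part (ii), strictness.} The joint law of the two subtrees of the root has density $1+\theta^2x_1x_2$ with respect to the product of its marginals, where $x_1,x_2$ are their top spins. This density is bounded above and below. By Eq.~\eqref{eq:bp}, the support $\mathcal S$ of $m$ therefore satisfies $\Phi(\mathcal S,\mathcal S)\subseteq\mathcal S$. It is symmetric, and $a_*=\max\mathcal S$ is positive because $\E[mW]=\E[yW]=1$. If $\mathcal S$ were finite, the strictly increasing map $\Phi(\cdot,a_*)$ would be the identity on it, contradicting $\Phi(-a_*,a_*)=0$. So $\mathcal S$ is infinite.

Let $\mathcal H_k$ be the $L^2$ closure of the polynomials of degree at most $k$ in the spins. By Fatou's lemma, Eq.~\eqref{eq:bonami} holds on $\mathcal H_k$. Suppose that $R_k=\RB$. Then $\E(G_\ell-m^{(\ell)})^2=R_{k,\ell}-R(m^{(\ell)})\to0$, so $G_\ell\to\Phi(m_1,m_2)$ in $L^2$, also under the product law. Pass to a subsequence and fix the second subtree. This shows that $\Phi(m,b)\in\mathcal H_k$ for almost every $b$ under the law of $m$, hence for infinitely many $b\in[-1,1]$.

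The map $b\mapsto\Phi(m,b)\in L^2$ is analytic for $|b|<\theta^{-2}$, so its component orthogonal to $\mathcal H_k$ vanishes identically. Its Taylor coefficients are nonzero multiples of $m$ and of $m^{n-1}-\theta^2m^{n+1}$, $n\ge1$. Consequently $\mathcal H_k$ contains all powers of $m$, and thus all square-integrable functions of $m$. Since $\mathcal S$ is infinite, these include indicators of events of arbitrarily small positive probability. This contradicts Eq.~\eqref{eq:bonami}.

\emph{Part (iii).} Global spin flip shows that the optimal polynomial is odd, so $R_0=1$ and $R_{2j}=R_{2j-1}$. By the symmetry of the tree, the optimal linear predictor is a multiple of the census. The moments $M_p=\E(yW)^p$ are computed exactly from the census recursion in Appendix~C of Ref.~\cite{gkl}:
\begin{equation}
 M_1=1,\quad M_2=\frac{r}{2(r-1)},\quad M_3=\frac{3M_2}{2r-1},\quad M_4=M_2M_3\,\frac{6r-5}{2r^2-1}.
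\end{equation}
Hence $R_1=1-1/M_2=(2-r)/r$. The residual $y-W/M_2$ has inner product $M_3-M_4/M_2=2M_3(r-1)(r-2)/(2r^2-1)\neq0$ with $W^3$. Thus $R_3<R_1$ by Eq.~\eqref{eq:easy}.

\emph{Part (iv).} As above, the support of $(W,m)$ is closed under the operation $(w,a)\circ(w',a')=((w+w')/(2\theta),\Phi(a,a'))$. Combining a point with itself multiplies $w$ by $1/\theta$, so the support contains points with arbitrarily large $w$. First choose a point $\pi_0$ whose second coordinate is close to $-a_*$, and then a point $\pi_1$ with a very large first coordinate. The point $(\pi_1\circ\pi_0)\circ(\pi_0\circ\pi_0)$ has $w>0$. By monotonicity of $\Phi$, its second coordinate is at most a number close to $\Phi(0,-\Phi(a_*,a_*))<0$. Hence $\Pp(Wm<0)>0$. The excess error of the census is at least $\E[|m^{(\ell)}|;\,W^{(\ell)}m^{(\ell)}<0]$, and Fatou's lemma concludes the proof. \qed

\section{Lower bound for rotation-invariant learners}
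\label{app:lower}

We prove Theorem~\ref{thm:aon}(a). Suppose that $\bm x\neq\bm x'$ have the same norm and the same overlaps with the training inputs. The reflection along $\bm x-\bm x'$ exchanges them and fixes every training input. A rotation-invariant learner therefore depends on the test input only through the overlaps, and it suffices to prove the more general statement.

Put $\tau=Pr^{2\ell}/N\asymp P/\Ps$, and note that $\tau\ge1/N$. By enlarging $C$, we may assume that $\tau\le1$ and that $\ell$ is large. We reveal $A$ to the predictor and condition on it throughout. We may assume $|A|\ge qN/4$, since the complementary probability is $O(\sqrt\tau)$.

Introduce the bits $b_p=(1+\zeta_p)/2$. By Eq.~\eqref{eq:split}, observing the overlaps is equivalent to observing $\bm T+\bm S\in\mathbb Z^P$, where $\bm T=\sum_pb_p\bm a_p$ and $\bm S=\sum_{p\in A}b_p\bm z_p$. For a function on $\mathbb Z^P$, write $\hat f(\bm\phi)=\sum_{\bm t}f(\bm t)\e^{\ii\bm\phi\cdot\bm t}$, with $\bm\phi\in[-\pi,\pi]^P$. Integrals and convolutions in $\bm\phi$ use the normalized Lebesgue measure. The Wiener norm $\wn{\hat f}=\sum_{\bm t}|f(\bm t)|$ is submultiplicative. Given the training set, let $\beta$ be the law of $\bm S$, and let $\psi(\bm\phi)=\E[y\,\e^{\ii\bm\phi\cdot\bm T}]$. Since $\bm S$ is conditionally independent of $(y,\bm T)$,
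\begin{equation}
 1-2\,\Pp(\hat y\ne y)=\E[y\hat y]\le\E\,\wn{\psi\hat\beta}.
 \label{eq:tv}
\end{equation}
We show that the right-hand side is $O(\sqrt\tau)$.

For a homogeneous polynomial $u(\bm\phi)=\langle U,\bm\phi^{\otimes j}\rangle$, with $U$ a symmetric tensor, let $|u|$ be the Euclidean norm of $U$. Symmetrization is an orthogonal projection, so $|uu'|\le|u|\,|u'|$.

\subsection{Smoothness of the lattice noise}

Let $\bm z_1,\bm z_2,\dots$ be independent vectors distributed as the $\bm z_p$. Let $\beta_n$ be the law of $\sum_{p\le n}b_p\bm z_p$ given these vectors, for independent fair bits $b_p$. We use entropy increments to measure near-invariance under translations, an idea from the theory of random walks on groups~\cite{kv}.

\begin{lemma}
\label{lem:smooth}
Let $n\ge2$ and $P\log n\le n/8$. There are a deterministic $n'\le n$ and a function $\kappa(\bm\phi)$, determined by $\bm z_1,\dots,\bm z_{n'}$, with the following properties.
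\begin{enumerate}
\item[(i)] $\E\,\wn{\hat\beta_{n'}-\kappa}\le C\sqrt{P/n}$.
\item[(ii)] $\wn{\e^{\ii\bm a\cdot\bm\phi}\kappa}\le1$ for every $\bm a\in\mathbb R^P$.
\item[(iii)] If $\kappa_1,\dots,\kappa_j$ are independent copies of $\kappa$, and $u$ is a fixed homogeneous polynomial of degree $j$, then $\E\,\wn{u\,\kappa_1\cdots\kappa_j}\le(C/\sqrt n)^j|u|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_i$ be the expected Shannon entropy of $\beta_i$. Each coordinate of the sum is an integer variable of variance at most $n$, so its entropy is at most $\frac12\log(Cn)$. Thus $H_n\le\frac P2\log(Cn)$.

For a lower bound, let $i=\lceil n/2\rceil$. By Jensen's inequality, $H_i\ge-\log\E\sum_{\bm t}\beta_i(\bm t)^2$. This expectation is the probability that two independent bit strings give the same sum. Except with probability $\e^{-n/16}\le n^{-P/2}$, the strings differ in at least $i/4$ places. In that case, the $P$ coordinates of the difference of the sums are independent lazy random walks, each of which vanishes with probability at most $C/\sqrt n$. Hence $H_i\ge\frac P2\log(n/C)$, and $H_n-H_i\le CP$. There is therefore an $n'<n$ with
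\begin{equation}
 H_{n'+1}-H_{n'}\le CP/n.
\end{equation}

The law $\beta_{n'+1}$ is the average of $\beta_{n'}$ and its translate by $\bm z=\bm z_{n'+1}$. The entropy increment is thus the mean of the relative entropies of these two laws with respect to $\beta_{n'+1}$. Relative entropy dominates the squared $\ell^2$ distance between square roots. With $g=\sqrt{\beta_{n'}}$, the triangle inequality and Parseval's identity then give
\begin{equation}
 H_{n'+1}-H_{n'}\ge\frac14\,\E\|g-g(\cdot-\bm z)\|_2^2
 =\frac12\,\E\int|\hat g|^2\Big[1-\prod_{\nu=1}^P(1-q+q\cos\phi_\nu)\Big].
\end{equation}
Since $q<1/2$, each factor lies in $[0,\e^{-c\phi_\nu^2}]$. We conclude that
\begin{equation}
 \E\int\min(1,|\bm\phi|^2)\,|\hat g|^2\le CP/n .
 \label{eq:energy}
\end{equation}

Define a real function $f$ on $\mathbb Z^P$ by $\hat f=\hat g\,\mathbf 1_{|\bm\phi|\le1}$, so that $\|f\|_2\le1$. Let $\kappa=\hat f*\hat f$ be the transform of $f^2$. Since $\|g^2-f^2\|_1\le2\|g-f\|_2$, Eq.~\eqref{eq:energy} gives (i). The convolution is supported in $|\bm\phi|\le2<\pi$, so it does not wrap around the torus. Therefore
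\begin{equation}
 \e^{\ii\bm a\cdot\bm\phi}\kappa=(\e^{\ii\bm a\cdot\bm\phi}\hat f)*(\e^{\ii\bm a\cdot\bm\phi}\hat f),\qquad
 \phi_\nu\kappa=2\,\hat f*(\phi_\nu\hat f).
\end{equation}
The first identity and Parseval give (ii).

For (iii), let $f^{\nu}$ have transform $\phi_\nu\hat f$. The Gram matrix of these functions is $\mathcal J=\int\bm\phi\bm\phi^\top|\hat f|^2$. The construction is equivariant under signed permutations of the $P$ coordinates, and these preserve the law of the $\bm z_p$. Thus $\E\mathcal J$ is a multiple of the identity, and the multiple is at most $C/n$ by Eq.~\eqref{eq:energy}. By the second identity, $u\kappa_1\cdots\kappa_j$ is the transform of the image, under $(\bm t_1,\dots,\bm t_j)\mapsto\sum_i\bm t_i$, of
\begin{equation}
 2^j\prod_{i=1}^jf_i(\bm t_i)\sum_{\nu_1,\dots,\nu_j}U_{\nu_1\dots\nu_j}\prod_{i=1}^jf_i^{\nu_i}(\bm t_i).
\end{equation}
By Cauchy--Schwarz, its Wiener norm is at most $2^j\langle U,(\mathcal J_1\otimes\dots\otimes\mathcal J_j)U\rangle^{1/2}$. Jensen's inequality and independence give (iii).
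\end{proof}

\subsection{Belief propagation in an imaginary field}

For a node $v$ of height $h\ge1$, let $\bm T_v$ be the part of $\bm T$ that comes from its subtree. Given the training set, define $\mu_v=\E[\e^{\ii\bm\phi\cdot\bm T_v}]$ and $\psi_v=\E[x_v\e^{\ii\bm\phi\cdot\bm T_v}]$. Both have Wiener norm at most one. At height one, $\mu_p=(\e^{\ii\bm a_p\cdot\bm\phi}+1)/2$ and $\psi_p=\bar\theta(\e^{\ii\bm a_p\cdot\bm\phi}-1)/2$. At larger heights, with the children of $v$ labeled $1$ and $2$,
\begin{equation}
 \mu_v=\mu_1\mu_2+\theta^2\psi_1\psi_2,\qquad\psi_v=\theta(\psi_1\mu_2+\mu_1\psi_2).
 \label{eq:mupsi}
\end{equation}
In this appendix, $m_v$ denotes the ratio $\psi_v/\mu_v$, viewed as a power series in $\bm\phi$. It satisfies
\begin{equation}
 m_p=\ii\bar\theta\tan(\bm a_p\cdot\bm\phi/2),\qquad m_v=\theta(m_1+m_2)-\theta^2m_1m_2m_v .
 \label{eq:imag}
\end{equation}
Its part $m_v^{[j]}$ of degree $j$ vanishes for even $j$. For odd $j$, the coefficients of $m_v^{[j]}$ are odd polynomials of degree at most $j$ in the training spins below $v$.

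\begin{lemma}
\label{lem:taylor}
For fixed $j$ and $1\le t<\infty$, and every node $v$ of height $h$, we have $(\E|m_v^{[j]}|^t)^{1/t}\le C\,(r^h\sqrt P)^j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hyper}, it suffices to treat $t=2$. We use induction on odd $j$. Let $\sigma_w$ be the degree-$j$ part of $m_w$ if $w$ has height one, and of $-\theta^2m_{w_1}m_{w_2}m_w$ otherwise. Iterating Eq.~\eqref{eq:imag} gives
\begin{equation}
 m_v^{[j]}=\sum_{i=0}^{h-1}\theta^i\sum_{w\text{ at distance $i$ below }v}\sigma_w .
 \label{eq:sources}
\end{equation}
If $w$ has height $h'$, then $\|\sigma_w\|_{L^2}\le C(r^{h'}\sqrt P)^j$. For $h'=1$, this follows from $|\bm a_p|\le\sqrt P$. For $h'>1$, $\sigma_w$ is a sum of products of three parts of lower degree, and the bound follows from H\"older's inequality and the induction hypothesis.

Let $w\ne w'$ have the same height. The vectors $(x^\nu_w)_\nu$ and $(x^\nu_{w'})_\nu$ are uniform on $\{\pm1\}^P$, with independent coordinate pairs of correlation $\theta^{\dist(w,w')}$. Given these vectors, $\sigma_w$ and $\sigma_{w'}$ are independent, and each conditional mean is an odd function of the corresponding vector. The Fourier--Walsh expansions of these means have no constant term, so
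\begin{equation}
 |\E\langle\sigma_w,\sigma_{w'}\rangle|\le\theta^{\dist(w,w')}\|\sigma_w\|_{L^2}\|\sigma_{w'}\|_{L^2}.
\end{equation}
The sum of $\theta^{\dist(w,w')}$ over all pairs at distance $i$ below $v$ is at most $C2^ir^i$, by the formula for the top eigenvalue of $M$. Since $\theta^{2i}2^ir^i=r^{2i}$, term $i$ of Eq.~\eqref{eq:sources} has $L^2$ norm at most $Cr^i(r^{h-i}\sqrt P)^j$. For $j=1$, only $i=h-1$ contributes. For $j\ge3$, these bounds decrease geometrically in $i$. The claim follows in both cases.
\end{proof}

\subsection{Control of the remainder}

Fix an integer $J$ with $r^J>2$. For each $h=1,\dots,\ell+1$, reserve $3J$ subsets of $A$ of size
\begin{equation}
 n_h=\lfloor c_1N/(\ell+2-h)^2\rfloor .
\end{equation}
For small $c_1$, all these subsets can be chosen disjoint. Since $P\le N^\omega$ and $\ell$ is large, Lemma~\ref{lem:smooth} applies to each of them. It yields independent functions $\kappa$, which are also independent of the $\bm a_p$. Let $K_h$ be the product of those reserved for heights up to $h$. The transform $\hat\beta$ is the product of the corresponding factors $\hat\beta_{n'}$ and of the transform of a probability law. Replacing the factors one at a time gives
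\begin{equation}
 \E\,\wn{\psi\hat\beta}\le\E\,\wn{\psi K_{\ell+1}}+C\ell^2\sqrt{P/N},
 \label{eq:replace}
\end{equation}
and the last term equals $C\ell^2r^{-\ell}\sqrt\tau=O(\sqrt\tau)$.

For $v$ of height $h\ge1$, let $\delta_v$ be the largest value of $|m_w^{[j]}|^{1/j}/\sqrt{n_h}$, where $1\le j<J$, and $w$ is $v$ or a child of $v$ of positive height. Set $\Delta=\sum_v\delta_v^J$. Lemma~\ref{lem:taylor} and the choice of $J$ give
\begin{equation}
 \E\Delta\le C\tau^{J/2}\sum_{h=1}^\ell(\ell+2-h)^J\Big(\frac2{r^J}\Big)^{\ell-h}\le C\tau^{J/2},
 \qquad \E\,\delta_{\rm root}\le C\sqrt\tau .
 \label{eq:Delta}
\end{equation}
We now fix vectors $\bm a_p$ for which $\Delta\le c_0^J$, with $c_0<1$ a small constant. In particular, $\delta_v\le c_0$ for all $v$. Write $\E_z$ for the average over $(\bm z_p)_{p\in A}$, and define
\begin{equation}
 u_v=\sum_{j<J}m_v^{[j]},\qquad \rho_v=\psi_v-u_v\mu_v,\qquad \Lambda_v=\E_z\wn{\rho_vK_h}.
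\end{equation}

At height one, $\rho_p$ is a fixed function of $t=\bm a_p\cdot\bm\phi$. It has the form $Q_0(t)+Q_1(t)\e^{\ii t}$, with polynomials $Q_0,Q_1$ of degree less than $J$, and it is $O(t^J)$ at zero. Expand $\e^{\ii t}$ by Taylor's formula with an integral remainder of order $J$. This writes $\rho_p$ as a superposition, of bounded total weight, of functions $t^j\e^{\ii\lambda t}$ with $J\le j<2J$ and $0\le\lambda\le1$. Apply Lemma~\ref{lem:smooth}(iii) to $t^j$ with $j$ of the factors $\kappa$, and (ii) to the exponential with one more factor. As $|\bm a_p|=2|m_p^{[1]}|/\bar\theta$, we obtain $\Lambda_p\le C\delta_p^J$.

At larger heights, substituting $\psi_i=u_i\mu_i+\rho_i$ into Eq.~\eqref{eq:mupsi} gives the exact identity
\begin{equation}
 \rho_v=\theta(\rho_1\mu_2+\mu_1\rho_2)-\theta^2u_v(\rho_1\psi_2+u_1\mu_1\rho_2)+e_v\mu_1\mu_2,
\end{equation}
where $e_v=\theta(u_1+u_2)-u_v(1+\theta^2u_1u_2)$. By Eq.~\eqref{eq:imag}, the polynomial $e_v$ has only terms of degree between $J$ and $3J$. The polynomials $u_v$ and $u_vu_1$ have no constant term. For all three, the part of degree $j$ has norm at most $C(\delta_v\sqrt{n_h})^j$. We pair these polynomials with the $3J$ factors $\kappa$ of height $h$, and pair $\rho_1,\rho_2$ with the independent product $K_{h-1}$. Lemma~\ref{lem:smooth} yields
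\begin{equation}
 \Lambda_v\le(\theta+C\delta_v)(\Lambda_1+\Lambda_2)+C\delta_v^J .
\end{equation}
Choose $c_0$ so that $\theta+Cc_0\le1$. Summing over the tree then gives $\Lambda_{\rm root}\le C\Delta$.

At the root, $\psi=\rho_{\rm root}+u_{\rm root}\mu_{\rm root}$. Pairing $u_{\rm root}$ with the factors of height $\ell+1$, we find $\E_z\wn{\psi K_{\ell+1}}\le C\Delta+C\delta_{\rm root}$. If instead $\Delta>c_0^J$, the same bound holds with a larger constant, because $\wn{\psi K_{\ell+1}}\le1$. Equations~\eqref{eq:tv}, \eqref{eq:replace} and~\eqref{eq:Delta} now prove Theorem~\ref{thm:aon}(a). \qed

\section{Analysis of the two-stage learner}
\label{app:pca}

We prove Theorem~\ref{thm:aon}(b), starting with two standard estimates. Let $Y$ have $n$ independent rows, each a copy of a fixed linear image of $\bm x$ with second-moment matrix $\Gamma$. Write $\off(\cdot)$ for a matrix with its diagonal set to zero. Then
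\begin{equation}
 \E\|Y\|^2\le C(n\|\Gamma\|+\Tr\Gamma),\qquad
 \E\|\off(YY^\top)\|\le C\big(n\|\Gamma\|+\sqrt{n\Tr\Gamma^2}\big),
 \label{eq:opnorm}
\end{equation}
with $C$ depending only on $\varepsilon$.

To prove the first, fix a unit vector $\bm u\in\mathbb R^n$. Lemma~\ref{lem:hyper} gives $\E\exp(\bm w\cdot Y^\top\bm u)\le\exp(C\bm w^\top\Gamma\bm w)$. Averaging over an isotropic Gaussian $\bm w$ gives $\E\exp(c|Y^\top\bm u|^2/\|\Gamma\|)\le\exp(C\Tr\Gamma/\|\Gamma\|)$. Summing over a $1/2$-net of size $5^n$ and using Jensen's inequality proves the claim. For the second, $\off(YY^\top)$ is four times the average of its $I\times I^c$ block over a uniformly random set $I$ of rows. Its expected norm is thus at most $4\E\|YY'^\top\|$, with $Y'$ an independent copy of $Y$. Applying the first estimate given $Y'$ yields $\E\|YY'^\top\|^2\le Cn(\E\|Y'\Gamma^{1/2}\|^2+\Tr\Gamma^2)$. A second application, to $Y'\Gamma^{1/2}$, finishes the proof.

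Let $\bm e_a$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. For fixed $d\ge1$, the first $2^d$ of them span the vectors that are constant below each node of $L_d$. Their eigenvalues are of order $r^\ell$, and the gap to the next eigenvalue is $s^2r^{\ell-d}$. Put $\bm v_a=X\bm e_a/\sqrt{n\lambda_a}$. Since $n\to\infty$ and fourth moments are bounded, $\bm v_a\cdot\bm v_b\to\delta_{ab}$ in probability for fixed $a,b$. Let $Q$ be the projection on the top $2^d$ eigenvectors of $XX^\top$. We claim that
\begin{equation}
 |Q\bm v_a-\bm v_a|\to0\quad\text{in probability, for }a\le2^d.
 \label{eq:Q}
\end{equation}

Fix $d'>d$ and write $X=Z+Y$, where the rows of $Z$ are the projections of the inputs on the first $2^{d'}$ eigenvectors. The diagonal entries of $XX^\top$ equal $N$, so
\begin{equation}
 \frac{XX^\top-NI}{nr^\ell}=\sum_{a\le2^{d'}}\frac{\lambda_a}{r^\ell}\bm v_a\bm v_a^\top-\frac{\operatorname{diag}(ZZ^\top)}{nr^\ell}+\frac{\off(YY^\top)}{nr^\ell}.
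\end{equation}
The diagonal entries of $ZZ^\top/r^\ell$ have bounded second moments, so the middle term tends to zero in norm, in probability. By Eq.~\eqref{eq:opnorm}, the last term has expected norm at most $C(r^{-d'}+\sqrt{\Ps/n})$, with $C$ independent of $d'$. Orthonormalizing the $\bm v_a$ changes the first term by $o(1)$, and leaves a matrix with gap $s^2r^{-d}$ after its top $2^d$ eigenvalues. By the Davis--Kahan theorem~\cite{dk}, a perturbation moves the associated projection by at most a constant times its norm divided by the gap. Letting first $\ell\to\infty$ and then $d'\to\infty$ proves Eq.~\eqref{eq:Q}.

For $a\le2^d$, define $\bm w_a=X^\top Q\bm v_a/(\sqrt n\lambda_a)$, so that $\bm w_a\cdot\bm x$ lies in the span of the learned features. Without $Q$, this vector would be
\begin{equation}
 \tilde{\bm w}_a=\frac1{n\lambda_a^{3/2}}\sum_{\nu\le n}(\bm e_a\cdot\bm x^\nu)\,\bm x^\nu,
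\end{equation}
an average of independent vectors with mean $\bm e_a/\sqrt{\lambda_a}$. By Cauchy--Schwarz and Lemma~\ref{lem:hyper},
\begin{equation}
 \E\big|M^{1/2}(\tilde{\bm w}_a-\bm e_a/\sqrt{\lambda_a})\big|^2\le\frac{\E[(\bm e_a\cdot\bm x)^2\,\bm x^\top M\bm x]}{n\lambda_a^3}\le C\,\frac{\Tr M^2}{n\lambda_a^2}\le C\,\frac{\Ps}{n}\to0 .
\end{equation}
Equation~\eqref{eq:opnorm} also shows that $\|XM^{1/2}\|/(\sqrt n\lambda_a)$ is bounded in probability. By Eq.~\eqref{eq:Q}, it follows that $|M^{1/2}(\bm w_a-\tilde{\bm w}_a)|\to0$ in probability.

The span of the features thus approximates each $\bm e_a\cdot\bm x/\sqrt{\lambda_a}$, $a\le2^d$, in $L^2$ of the test input. It therefore approximates each $W_v^{(\ell)}$, $v\in L_d$, which is a combination of these functions with bounded coefficients. By Lemma~\ref{lem:hyper}, the approximation holds in every $L^p$, so it passes to any fixed polynomial. Using Proposition~\ref{prop:Rk}(i,ii), choose $k$, $d$ and a polynomial in $\bm W_d$ of degree at most $k$ whose risk is below $\RB+\frac12\min(\delta,\delta^2)$. The second stage is a least-squares fit in a space of bounded dimension, so Lemma~\ref{lem:ls} and Eq.~\eqref{eq:excess} conclude the proof. \qed

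\section{Kernel machines}
\label{app:kernel}

\subsection{Upper bound}

We prove Theorem~\ref{thm:kernel}(a) with a Nystr\"om-type estimator~\cite{nystrom}. Let $n=\lceil(P\Ps^k)^{1/2}\rceil$, so that $\Ps^k\ll n\ll P$. Let $V\subseteq\mathcal K$ be spanned by the functions $(\bm x^\nu\cdot\bm x)^j$ with $\nu\le n$ and $0\le j\le k$. Fit $\hat F\in V$ by least squares on the other $P-n$ examples. Clearly $R(\hat F)\ge R_{k,\ell}\to R_k$. By Lemma~\ref{lem:ls} and Proposition~\ref{prop:Rk}(i), it remains to show that $V$ approximates $\prod_{v\in S}W_v^{(\ell)}$ in $L^2$, for fixed $d\ge1$ and $S\subseteq L_d$ with $1\le|S|=j\le k$.

Consider the element of $V$ given by
\begin{equation}
 F_S(\bm x)=\frac{1}{j!\,(sr^{\ell-d})^j}\,\frac1n\sum_{\nu\le n}\xi_S^\nu\,(\bm x^\nu\cdot\bm x)^j .
\end{equation}
The hidden innovations $\xi^\nu$ serve only to exhibit this element, and the estimator does not use them. Conditioning on level $d-1$ shows that $\E[\xi_Sx_{i_1}\cdots x_{i_j}]$ vanishes unless exactly one of the leaves $i_1,\dots,i_j$ lies below each node of $S$. In that case it equals $(s\theta^{\ell-d})^j$. The mean of $F_S$ over the training set is therefore exactly $\prod_{v\in S}W_v^{(\ell)}$. By Lemma~\ref{lem:hyper}, applied to two independent trees,
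\begin{equation}
 \E\Big(F_S-\prod_{v\in S}W_v^{(\ell)}\Big)^2\le C\,\frac{\E(\bm x^1\cdot\bm x)^{2j}}{nr^{2j\ell}}\le C\,\frac{(\Tr M^2)^j}{nr^{2j\ell}}=C\,\frac{\Ps^j}{n}\to0 .
\end{equation}
This proves part (a). \qed

\subsection{Integration by parts along the tree}

For the rest of this appendix, $1<r<\sqrt2$. We first consider a single training tree, so that the $a_p\in\{0,\pm1\}$ are scalars. We call this tree together with $A$ the \emph{environment}. For a node $v$ of height $h\ge1$, let $T_v=\sum_p\zeta_pa_p$, the sum running over the subtree of $v$. On functions of an integer, define the commuting operators
\begin{equation}
 \mathsf Bf(t)=\tfrac12[f(t+1)+f(t-1)],\qquad\mathsf Df(t)=\tfrac12[f(t+1)-f(t-1)].
\end{equation}
The weight in the next lemma plays the role of a Stein kernel~\cite{lnp}.

\begin{lemma}
\label{lem:stein}
For each environment there is a function $w_v$ such that, conditionally on the environment,
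\begin{equation}
 \E[x_v\,\mathsf Bf(T_v)]=\E[w_v(T_v)\,\mathsf Df(T_v)]\quad\text{for all }f .
 \label{eq:stein}
\end{equation}
The conditional mean square $\Omega_v=\E\,w_v(T_v)^2$ depends only on the part of $A$ and on the training edge flips in the subtree of $v$. Its average $\bar\Omega_h$ over the environment is at most $Cr^{2h}$.
\end{lemma}

\begin{proof}
\emph{Step 1: $T_v$ says little about $x_v$.} Call an event negligible if its probability, averaged over the environment, is $O(\e^{-Lh})$ for every $L$. Call a variable $Z\in[-1,1]$ small if $\{|Z|>\delta\}$ is negligible for every $\delta>0$. By Markov's inequality, conditional expectations of small variables are small. We show that the conditional mean of $x_v$, given $T_v$ and the environment, is small.

Use the random-cluster description of the test tree~\cite{ekps}. Each edge is open with probability $\theta$, and each link from $x_p$ to $\zeta_p$, $p\notin A$, is open with probability $\bar\theta$. The open clusters then receive independent uniform signs. Let $U_v$ be the sum of $a_p$ over those $p$ for which $\zeta_p$ is connected to $v$. Let $I$ be the set of $p$ in the subtree with $a_p\ne0$ and a closed link. Averaged over the environment, $|I|$ is binomial with parameters $2^{h-1}$ and $(1-q)^2(1-\bar\theta)$. Reveal the open edges, and the signs of all clusters except that of $v$ and the singletons $\zeta_p$, $p\in I$. Observing $T_v$ then amounts to observing $x_vU_v+B$, where $B$ is a sum of $|I|$ independent uniform signs. Comparing neighboring binomial coefficients shows that the log-likelihood ratio of $x_v$ has absolute value at most
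\begin{equation}
 C\,|U_v|\,(|B|+|U_v|)/|I|,\qquad\text{provided that }|B|+2|U_v|\le|I|/2 .
 \label{eq:llr}
\end{equation}

Let $\tilde U_h$ be $U_v$ multiplied by the training spin at $v$. In distribution, $\tilde U_h=\chi\tilde U_{h-1}+\chi'\tilde U'_{h-1}$ with four independent variables. Here $\chi,\chi'$ are each the product of a training edge sign and the indicator of an open edge, so that $\E\chi=\theta^2$ and $|\E\chi^n|\le\theta$ for $n\geq1$. Since $r<\sqrt2$, we can choose
\begin{equation}
 \max(r,\sqrt{2\theta})<\lambda<\lambda_1<\lambda_2<\sqrt2 .
\end{equation}
Then $|\E\tilde U_h^n|\le C_n\lambda^{nh}$ for every integer $n\ge1$. For $n=1$, the mean is multiplied by $r$ at each level. For $n\ge2$, the binomial formula and induction on $n$ give $|\E\tilde U_h^n|\le2\theta|\E\tilde U_{h-1}^n|+C\lambda^{nh}$, and $2\theta<\lambda^n$. By Markov's and Hoeffding's inequalities, outside a negligible event we have $|U_v|\le\lambda_1^h$, $|B|\le(2/\lambda_2)^h$ and $|I|\ge c2^h$. The bound~\eqref{eq:llr} is then $O((\lambda_1/\lambda_2)^h)$. The posterior mean of $x_v$ given the extra information is thus small, and so is the posterior mean without it.

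\emph{Step 2: construction.} At height one, a direct check shows that $w_p=\bar\theta a_p$ satisfies Eq.~\eqref{eq:stein}. At larger heights, let $\E_\otimes$ refer to the law under which the subtrees of the two children are independent, with uniform top spins $x_1,x_2$. For any function $G$ of these subtrees,
\begin{equation}
 \E G=\E_\otimes[(1+\theta^2x_1x_2)G],\qquad\E[x_vG]=\theta\,\E_\otimes[(x_1+x_2)G].
\end{equation}
The law of $T_v=T_1+T_2$ thus has density $\varrho=1+\theta^2\E_\otimes[x_1x_2\mid T_v]\ge s^2$ with respect to its law under $\E_\otimes$. Applying Eq.~\eqref{eq:stein} to each child, with the other held fixed, shows that it holds at $v$ with
\begin{equation}
 w_v=\theta\,\E_\otimes[w_1(T_1)+w_2(T_2)\mid T_v]/\varrho .
\end{equation}
In particular $|w_v|\le(2/s^2)^h$. Reversing all the $a_p$ replaces $T_v$ by $-T_v$ and $w_v(t)$ by $-w_v(-t)$. Hence $\Omega_v$ does not depend on the training spin at $v$, given the edge flips below it.

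\emph{Step 3: second moment.} Taking $f(t)=t$ in Eq.~\eqref{eq:stein} shows that the conditional mean of $w_v$ is $\alpha_v=\bar\theta\theta^{h-1}\sum_pa_p$. The environment average of $a_pa_{p'}$ is at most $\theta^{\dist(p,p')}$, so that of $\alpha_v^2$ is at most $Cr^{2h}$. By Jensen's inequality and independence,
\begin{equation}
 \Omega_v\le\theta^2\,\E_\otimes[(w_1+w_2)^2/\varrho],\qquad\E_\otimes(w_1+w_2)^2=\Omega_1+\Omega_2+2\alpha_1\alpha_2 .
\end{equation}
The variable $\varrho-1$ is $\theta^2$ times a conditional expectation of $\E[x_1\mid T_1]\,\E[x_2\mid T_2]$, so it is small under the product law by Step~1. The weights are at most exponential in $h$, so the event $\varrho<1-\delta$ contributes $O(1)$ on average. Therefore
\begin{equation}
 \bar\Omega_h\le\frac{r}{1-\delta}\,\bar\Omega_{h-1}+Cr^{2h}.
\end{equation}
Choosing $\delta$ with $r/(1-\delta)<r^2$ completes the proof.
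\end{proof}

\subsection{Absence of cancellations}

Set $j=k+1$ and assume $P/\Ps^j\to0$. Given the training set, call $A$ \emph{good} if
\begin{equation}
 \sum_{I\subseteq A,\,|I|=j}\Big(\sum_{\nu=1}^Pc_\nu z_I^\nu\Big)^2\ge c_2N^j\sum_{\nu=1}^Pc_\nu^2\qquad\text{for all }(c_\nu)\in\mathbb R^P,
 \label{eq:good}
\end{equation}
where $z_I^\nu=\prod_{p\in I}z_p^\nu$.

\begin{lemma}
\label{lem:good}
If the constant $c_2>0$ is small enough, then $A$ is good with probability tending to one.
\end{lemma}

\begin{proof}
Condition on $A$ with $|A|\ge qN/4$, and choose $j$ disjoint subsets of size $n=\lfloor|A|/j\rfloor$. Let $\bm z^{\nu,i}\in\mathbb R^n$ list the entries $z^\nu_p$ in subset $i$. Keeping only the sets $I$ with one element in each subset bounds the left-hand side of Eq.~\eqref{eq:good} from below by $|\sum_\nu c_\nu\bm z^{\nu,1}\otimes\dots\otimes\bm z^{\nu,j}|^2$. Normalize each $\bm z^{\nu,i}$ to a unit vector, after replacing it by a uniform sign vector if it vanishes. Let $\bm U_\nu$ be the tensor product of the $j$ normalized vectors. The $\bm U_\nu$ are independent, and $\E\,\bm U_\nu\bm U_\nu^\top$ is a multiple of the identity by symmetry.

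Theorem~5.62 of Ref.~\cite{vershynin} states that the Gram matrix $G$ of $P$ such unit vectors, in dimension at least $P$, satisfies
\begin{equation}
 \E\|G-I\|\le C\Big(\log P\ \E\max_\nu\sum_{\nu'\ne\nu}(\bm U_\nu\cdot\bm U_{\nu'})^2\Big)^{1/2}.
\end{equation}
Here the dimension is $n^j$, and $P\le N^{\omega j}\le n^j$ for large $\ell$. By Hoeffding's inequality, all the $|\bm z^{\nu,i}|^2$ are at least $qn/2$, except with exponentially small probability. Applying the same inequality to the signs of the entries, we also have $|\bm U_\nu\cdot\bm U_{\nu'}|\le(\log N/\sqrt n)^j$ for all $\nu\ne\nu'$, except with probability smaller than any power of $1/N$. Thus $(\E\|G-I\|)^2\le CP(\log N)^{2j+1}/N^j+o(1)\to0$. With probability tending to one, the left-hand side of Eq.~\eqref{eq:good} is therefore at least $\frac12(qn/2)^j\sum_\nu c_\nu^2$.
\end{proof}

\subsection{Lower bound}

We prove Theorem~\ref{thm:kernel}(b). Fix $d\ge1$, and let $\bm\sigma$ be the test spins on $L_d$. Let $\E_0$ and $\|\cdot\|_0$ denote the expectation and the $L^2$ norm when $\bm\sigma$ is uniform and the broadcast below $L_d$ is unchanged. The training set is held fixed. The true law of $\bm\sigma$ has full support, so $\|F\|_0\le C\|F\|_{L^2}$ with $C$ depending on $d$. We claim that for every $S\subseteq L_d$ with $|S|\ge j$,
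\begin{equation}
 \sup_{F\in\mathcal K,\ \|F\|_0\le1}|\E_0[\sigma_SF]|\to0\quad\text{in probability.}
 \label{eq:claim}
\end{equation}

By Eq.~\eqref{eq:split}, we can write $F=\sum_\nu g_\nu(T^\nu+\sum_{p\in A}\zeta_pz^\nu_p)$, where $g_\nu(t)=f_\nu(2t)$ and $T^\nu=\sum_{v\in L_d}T_v^\nu$. Let $n_\nu$ be the number of $p\in A$ with $z_p^\nu\ne0$. For good $A$, Eq.~\eqref{eq:good} forces $n_\nu\ge j$, and we define
\begin{equation}
 c_\nu=(\mathsf D^j\mathsf B^{n_\nu-j}g_\nu)(T^\nu).
\end{equation}
View $F$ as a function of the uniform signs $(\zeta_p)_{p\in A}$, with everything else fixed. Its mean is $\sum_\nu(\mathsf B^{n_\nu}g_\nu)(T^\nu)$, and its Fourier--Walsh coefficient at a set $I$ of size $j$ is $\sum_\nu c_\nu z_I^\nu$. Parseval's identity and Eq.~\eqref{eq:good} give
\begin{equation}
 \E_0\Big[\mathbf 1_{\rm good}\sum_\nu c_\nu^2\Big]\le CN^{-j}\|F\|_0^2 .
 \label{eq:noise}
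\end{equation}

Next choose $S'\subseteq S$ with $|S'|=j$. Under $\E_0$ and given $A$, the subtrees rooted in $L_d$ are independent. We first average over $(\zeta_p)_{p\in A}$, and then apply Eq.~\eqref{eq:stein} in each subtree of $S'$, for each training tree $\nu$. Each application trades one operator $\mathsf B$ for one operator $\mathsf D$, so that
\begin{equation}
 \E_0[\mathbf 1_{\rm good}\,\sigma_SF]=\E_0\Big[\mathbf 1_{\rm good}\,\sigma_{S\setminus S'}\sum_\nu c_\nu\prod_{v\in S'}w_v^\nu(T_v^\nu)\Big].
\end{equation}
Cauchy--Schwarz and Eq.~\eqref{eq:noise} now yield, simultaneously for all $F\in\mathcal K$,
\begin{equation}
 |\E_0[\sigma_SF]|\le\|F\|_0\Big[\Pp_A(A\text{ is not good})^{1/2}+C\Big(N^{-j}\sum_\nu\E_A\prod_{v\in S'}\Omega_v^\nu\Big)^{1/2}\Big].
\end{equation}
The bracket depends only on the training set. Its first term tends to zero in probability by Lemma~\ref{lem:good}. By Lemma~\ref{lem:stein}, for each $\nu$ the variables $\Omega_v^\nu$, $v\in S'$, are independent, with means at most $Cr^{2\ell}$. The quantity under the second square root thus has mean at most $CPr^{2j\ell}/N^j\asymp P/\Ps^j\to0$. This proves Eq.~\eqref{eq:claim}.

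Finally, let $G_d$ be the best predictor of $y$ of degree at most $k$ in $\bm\sigma$, and let $\eta=y-G_d$. Then $\E[\eta y]=\E\eta^2=R_{k,d}>0$, and $\eta$ is orthogonal to $\sigma_S$ for $|S|\le k$. The leaves are independent of $y$ given $\bm\sigma$, and $\E[F\mid\bm\sigma]=\sum_S\E_0[\sigma_SF]\,\sigma_S$. Consequently,
\begin{equation}
 |\E[\eta F]|\le\sum_{|S|>k}|\E_0[\sigma_SF]|\le o(1)\,\|F\|_{L^2},
\end{equation}
where $o(1)$ tends to zero in probability and does not depend on $F\in\mathcal K$. We need only consider $F$ with $R(F)\le1$, for which $\|F\|_{L^2}\le2$. For these,
\begin{equation}
 \sqrt{R_{k,d}\,R(F)}\ge\E[\eta(y-F)]\ge R_{k,d}-o(1).
\end{equation}
Hence $\min_{\mathcal K}R\ge R_{k,d}-o(1)$. Since $R_{k,d}\to R_k$ as $d\to\infty$, Theorem~\ref{thm:kernel}(b) follows. \qed

\end{document}
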